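# The Capacity Gap of Ground Holding with Disjoint Banks: Bounded in General, Exactly Three in the Small-Bank Limit

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the single-airport ground holding problem with banking constraints (GHB), disjoint groups of flights, called banks, must each land within a time window of prescribed width. Hoffman and Ball compared five formulations of GHB and found the ghost flight model best in their experiments. We measure a formulation by the factor by which capacities must grow before its fractional solutions can be turned into schedules, with enlarged capacities rounded up to integers.

For nonnegative, nondecreasing delay costs, we round the ghost flight model in polynomial time, after deleting windows too small for their bank. The schedule respects every bank, uses at most 24 times the capacity, and costs at most three times the LP value. These constants do not depend on bank sizes, widths or capacities. As banks become small relative to the capacity of their windows, the capacity factor tends to 3, and we show that 3 is exact. Improving on 3 is NP-hard when numbers of identical flights are written in binary, and strongly NP-hard when flights may have individual time offsets. Three of the other four formulations admit no constant factor, even for two-flight banks.

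## 1. Introduction

When the arrival capacity of an airport falls, inbound flights are held at their origins until there is room for them to land. Choosing these delays at least cost is the ground holding problem, described by Odoni [14]. Its deterministic single-airport version is a transportation problem.

Hub operations remove this simplicity, because flights that exchange passengers must arrive close together. Hoffman and Ball [7] modeled this requirement by banking constraints and studied five formulations, named XTC, XW, XMM, XSS and XGF. They proved that the last two have equivalent LP relaxations and that, under mild assumptions, their banking constraints define facets. The ghost flight model XGF was their recommendation.

Facets and experiments leave two questions open. How far can a fractional solution of XGF be from a real schedule? And could another tractable formulation do better?

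The ratio of optimal costs cannot answer these questions, since it is unbounded (Theorem 3). We therefore ask how much additional capacity makes a fractional solution achievable. This is a measure of the strength of a formulation, rather than a proposal to overload a runway.

General rounding methods give answers that grow with the largest bank size $K$. One can treat each way of landing a bank as a bundle of slots. The method of Nguyen, Peivandi and Vohra [13] then exceeds each capacity by up to $K-1$. Column-sparse rounding [10, 5] gives a factor $O(\log K/\log\log K)$ when each bundle fits by itself. Constant factors are known for related problems in which a job is a single indivisible load, such as generalized assignment [15], single-source unsplittable flow [3] and nonpreemptive scheduling with extra speed [1]. A bank is different, because each of its flights has its own earliest time, latest time and cost.

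We prove the following for disjoint banks and nonnegative, nondecreasing costs. Let $\delta\le1$ be the largest fraction of a window's capacity that one bank can require, ignoring windows in which the bank cannot fit.

1. With those windows deleted, XGF can be rounded with capacity factor 24 and cost factor 3. Cost factor $1+\varepsilon$ is attainable with capacity factor $O(1/\varepsilon)$, and this order is necessary for XGF.
2. The capacity factor can be reduced to $3+O(\delta^{1/3})$. No factor below 3 suffices for any positive bound on $\delta$, even if one adds all inequalities valid for subproblems with a fixed number of banks.
3. Unless P = NP, no polynomial-time method achieves a factor below 3, for any positive bound on $\delta$. This holds when numbers of identical flights are written in binary, or when flights have offsets. The rounding algorithm applies to small banks in both settings.
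4. XTC, XW and XMM have no constant capacity factor.

A small $\delta$ does not make a bank small relative to an individual time interval. This is why the limit is not 1. The constant 3 comes from cutting each fractional flight into an early, a middle and a late third. The flight keeps its outer thirds for its own use, and the middle thirds of all flights form a common pool. Only one aggregate demand per bank then remains to be rounded.

Section 2 states the models. Section 3 gives the rounding theorem and Section 4 the lower bounds. Section 5 treats offsets, and Section 6 lists what remains open.

## 2. Models of GHB

The time intervals are $t=1,\dots,T$, with integer capacities $b_t\ge0$. A *span* is a set $I$ of consecutive intervals, and $b(I)=\sum_{t\in I}b_t$.

Flight $f$ must land in a span $[a_f,d_f]$, on which its cost $c_f(t)$ is nonnegative and nondecreasing. This includes the objective $C_f(t-a_f)^\sigma$ of [7], with or without a limit on tardiness.

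The banks $\Phi_k$ are disjoint sets of flights. Bank $k$ has $n_k$ flights and width $w_k\le T$. A *window* for bank $k$ is a span of $w_k$ intervals. It is *usable* if its capacity is at least $n_k$. Put

$$\delta=\max\{\,n_k/b(W): W\text{ is a usable window for a bank }k\,\}\le1 .$$

**Definition.** A *$\kappa$-schedule* lands each flight $f$ in $[a_f,d_f]$, lands each bank within one window, and assigns at most $\lceil\kappa b_t\rceil$ flights to each interval $t$.

The feasible solutions of GHB are the 1-schedules. All the relaxations below minimize $c(X)=\sum_{f,t}c_f(t)X_{ft}$ subject to

$$\sum_tX_{ft}=1,\qquad \sum_fX_{ft}\le b_t,\qquad X\ge0,\qquad X_{ft}=0\ \text{ for }t\notin[a_f,d_f]. \tag{2.1}$$

The banking constraints are imposed for all $k$, all $t$ and all $f,g\in\Phi_k$. The marker variables $Z^k_t$ lie in $[0,1]$.

**Formulation 1: XGF (ghost flight).** Here $Z^k_t$ marks the window that begins at $t$.

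$$\sum_tZ^k_t=1,\qquad \sum_{s\le t}X_{fs}\ \le\ \sum_{s\le t}Z^k_s\ \le\sum_{s\le t+w_k-1}X_{fs}. \tag{2.2}$$

We set $Z^k_t=0$ unless a usable window begins at $t$. This excludes no feasible schedule. When every window is usable, the projection onto $X$ is the relaxation of the pairwise model XSS [7], so our results then apply to XSS as well.

**Formulation 2: XTC (time coefficients).**

$$\sum_t tX_{ft}-\sum_t tX_{gt}\le w_k-1 .$$

**Formulation 3: XW (windows).**

$$\sum_tZ^k_t=1,\qquad Z^k_t\le\sum_{s=t}^{t+w_k-1}X_{fs}.$$

**Formulation 4: XMM (monotone markers).**

$$X_{ft}\le\sum_{s=t-w_k}^{t-1}Z^k_s,\qquad Z^k_t+X_{ft}\le1,\qquad Z^k_t\le Z^k_{t-1}.$$

An input may list its flights one by one. It may instead be in *high-multiplicity form* [6], which lists each class of identical flights once, with its cardinality in binary. By averaging, the LP then needs only one vector $X_f$ per class.

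## 3. Rounding the Ghost Flight Model

Fix a solution $(X,Z)$ of (2.1) and (2.2), and a rational number $\alpha\ge3$. The main case is $\alpha=3$. For $\theta\in(0,1]$, define the quantiles

$$t_f(\theta)=\min\Big\{t:\sum_{s\le t}X_{fs}\ge\theta\Big\},\qquad z_k(\theta)=\min\Big\{t:\sum_{s\le t}Z^k_s\ge\theta\Big\}.$$

Let $W_k(\theta)$ be the window that begins at $z_k(\theta)$. Rounding at a common threshold is a standard device, and discarding late quantiles is the filtering idea of Lin and Vitter [12].

**Lemma 1:** The window $W_k(\theta)$ is usable, and it contains $t_f(\theta)$ for every $f\in\Phi_k$.

**Proof:** The marker at $z_k(\theta)$ is positive, so the window is usable. The left inequality of (2.2) at $t=t_f(\theta)$ gives $z_k(\theta)\le t_f(\theta)$. The right inequality at $t=z_k(\theta)$ gives $t_f(\theta)\le z_k(\theta)+w_k-1$. •

For $i=1,2,3$, let $S_i=((i-1)/\alpha,\,i/\alpha]$. Let $X^i_f$ be the distribution of $t_f(\theta)$ when $\theta$ is uniform on $S_i$. Each $X^i_f$ has total mass one, and

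$$X^1_f+X^2_f+X^3_f\le\alpha X_f . \tag{3.1}$$

The function $c_f(t_f(\theta))$ is nonnegative and nondecreasing in $\theta$. Its mean over $S_3$ is therefore at most its mean over $(2/\alpha,1]$. Hence

$$c(X^3)\le\frac{\alpha}{\alpha-2}\,c(X). \tag{3.2}$$

Call $W$ a *candidate* for bank $k$ if $W=W_k(\theta)$ for some $\theta\in S_2$. The next lemma is the central observation. In a candidate window, any part of a flight that its own outer pieces cannot accommodate is free to land anywhere in the window.

**Lemma 2:** Let $W$ be a candidate for bank $k$, and let $f\in\Phi_k$. There is a vector $R_f\ge0$, supported on $W$ and of total mass $1-\rho_f(W)\le1$, with the following properties.

(i) $R_f\le X^1_f+X^3_f$.

(ii) If $\rho_f(W)>0$, then $W\subseteq[a_f,d_f]$.

(iii) However the remaining mass $\rho_f(W)$ is placed in $W$, the total cost of $f$ is at most the cost of $X^3_f$.

**Proof:** Write $W=W_k(\theta)$ with $\theta\in S_2$. The support of $X^1_f$ lies at or before $t_f(\theta)$, and that of $X^3_f$ lies at or after it. By Lemma 1, $X^1_f$ has no mass after $W$, and $X^3_f$ has none before $W$.

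If $X^1_f$ is supported on $W$, take $R_f=X^1_f$ and $\rho_f(W)=0$. All three claims hold.

Otherwise $X^1_f$ has mass before $W$, so $a_f$ precedes $W$. Let $R_f$ be the restriction of $X^3_f$ to $W$. Then $\rho_f(W)$ is the mass of $X^3_f$ after $W$. If this mass is positive, then $d_f$ follows $W$, which proves (ii). Placing it in $W$ moves it earlier, which proves (iii). •

A candidate $W$ thus leaves a single demand,

$$p_k(W)=\sum_{f\in\Phi_k}\rho_f(W)\le n_k\le\delta\,b(W), \tag{3.3}$$

which may be spread arbitrarily over $W$. To choose among the candidates we use two auxiliary facts. The first is a standard form of iterative rounding [2, 8, 9, 11].

**Lemma 3:** Suppose finitely many options are partitioned into groups, and $y$ gives a probability distribution on each group. Let $A$ be a nonnegative matrix with one column per option and all column sums at most $\Lambda$. In polynomial time one can select one option from each group so that the incidence vector $\bar y$ of the selection satisfies $A\bar y\le Ay+\Lambda\mathbf 1$.

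**Proof:** See Appendix A.

**Lemma 4:** Let $B\ge1$. Let $(\gamma,C)$ be either $(4,3)$ or $(1+2/m,\,12m^2)$, where $m\ge1$ is an integer. There is a family $\mathcal J$ of closed real segments such that, for every segment $G\subseteq[0,B]$ of length $\ell\ge1$:

(i) some member of $\mathcal J$ contains $G$ and has length at most $\gamma\ell$;

(ii) $\sum_{J\in\mathcal J,\ J\supseteq G}1/|J|\le C/\ell$.

The members containing $G$ can be listed in time polynomial in $m$ and $\log B$.

**Proof:** See Appendix A.

**Theorem 1:** Let the banks be disjoint and the costs nonnegative and nondecreasing. For rational $\alpha\ge3$ and integer $m\ge1$, put

$$\kappa=\min\Big\{4(\alpha+3\delta),\ \big(1+\tfrac2m\big)(\alpha+12m^2\delta)\Big\}.$$

Every solution $(X,Z)$ of the XGF relaxation can be converted into a $\kappa$-schedule of cost at most $\frac{\alpha}{\alpha-2}c(X)$. The running time is polynomial in $m$ and the input length, also in high-multiplicity form.

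**Proof:** Take either pair $(\gamma,C)$ from Lemma 4, with $B=\sum_tb_t$. We construct a $\gamma(\alpha+C\delta)$-schedule.

*Step 1: Measure time by capacity.* Lay segments of lengths $b_1,\dots,b_T$ end to end on $[0,B]$. A span $I$ becomes a segment $\hat I$ of length $b(I)$.

Let $x_t=\sum_fX^2_{ft}$, and let $\mu$ be the measure that spreads $x_t$ uniformly over the segment of interval $t$. By (3.1), $x_t\le\alpha b_t$, so $\mu$ has density at most $\alpha$.

*Step 2: Choose the windows.* The options for bank $k$ are its candidates. Let $y_{kW}$ be the probability that $W_k(\theta)=W$ when $\theta$ is uniform on $S_2$.

If $\hat W_k(\theta)\subseteq J$, then by Lemma 1 the segment of $t_f(\theta)$ lies in $J$ for all $n_k$ flights of the bank. Since $p_k(W)\le n_k$, every segment $J$ satisfies

$$\sum_{k}\ \sum_{W:\ \hat W\subseteq J}y_{kW}\,p_k(W)\le\mu(J).$$

Form a matrix with a row for each $J\in\mathcal J$. Its entry in column $(k,W)$ is $p_k(W)/|J|$ if $\hat W\subseteq J$, and zero otherwise. Only polynomially many rows are nonzero. By (3.3) and Lemma 4(ii), the column sums are at most $C\delta$.

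Lemma 3 selects a window $W_k$ for each bank so that

$$\sum_{k:\ \hat W_k\subseteq J}p_k(W_k)\le\mu(J)+C\delta|J|\qquad\text{for all }J\in\mathcal J. \tag{3.4}$$

*Step 3: Place the remaining demands.* Put $e=\alpha(\gamma-1)+\gamma C\delta$. Given a span $I$ with $b(I)\ge1$, choose $J\supseteq\hat I$ as in Lemma 4(i). Then $\mu(J)\le\sum_{t\in I}x_t+\alpha(\gamma-1)b(I)$, and (3.4) gives

$$\sum_{k:\ W_k\subseteq I}p_k(W_k)\le\sum_{t\in I}(x_t+e\,b_t). \tag{3.5}$$

If $b(I)=0$, then $I$ contains no usable window, and (3.5) is trivial.

Every union of windows splits into maximal spans. Therefore (3.5) implies Hall's condition for supplying each demand $p_k(W_k)$ from $W_k$, with supply $x_t+eb_t$ at interval $t$. Fix such a supply plan. Divide the share of bank $k$ among its flights in proportion to $\rho_f(W_k)$.

*Step 4: Assemble the schedule.* Give each bank flight its share from Step 3 together with the vector $R_f$ from Lemma 2. Give each non-bank flight the vector $X^1_f$.

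Every flight is now fully assigned, fractionally, within its own range and its bank's window. The cost is at most $c(X^3)$. By Lemma 2(i) and (3.1), the load on interval $t$ is at most

$$\sum_f(X^1_{ft}+X^3_{ft})+x_t+eb_t\le(\alpha+e)b_t=\gamma(\alpha+C\delta)\,b_t .$$

Round these capacities up. With the windows fixed, what remains is a transportation problem with integer data. It has an integer solution of no greater cost, and (3.2) gives the stated bound.

In high-multiplicity form, each class of flights is handled once and becomes a single supply node in this last problem. •

**Corollary 1:** Under the hypotheses of Theorem 1, suppose the XGF relaxation is feasible with value LP, and let $0<\varepsilon\le1$. In time polynomial in the input length and $1/\varepsilon$ one can find:

(i) a 24-schedule of cost at most $3\,\mathrm{LP}$;

(ii) a $(20+8/\varepsilon)$-schedule of cost at most $(1+\varepsilon)\mathrm{LP}$;

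(iii) a $(3+\varepsilon)$-schedule of cost at most $3\,\mathrm{LP}$, provided $\delta\le\varepsilon^3/5000$.

**Proof:** For (i) and (ii), use $\delta\le1$ with $\alpha=3$ and $\alpha=2+2/\varepsilon$, respectively. For (iii), take $\alpha=3$ and $m=\lceil12/\varepsilon\rceil\le13/\varepsilon$. Then $\kappa\le3+\varepsilon/2+2366\,\delta/\varepsilon^2\le3+\varepsilon$. •

## 4. Lower Bounds

We first show that the three weaker formulations have no comparable guarantee.

**Theorem 2:** For all $\kappa\ge1$ and $\delta_0>0$, there is an instance with two-flight banks and $\delta\le\delta_0$ that has no $\kappa$-schedule, although the relaxations of XTC, XW and XMM are all feasible.

**Proof:** Take $N$ banks of width $w\ge2$, where $w$ divides $N$, and let $T=2w+1$. Intervals $1,\dots,w+1$ and $2w+1$ have capacity $N$. Interval $w+2$ has capacity $2N/w$, and the others have capacity zero. Thus $\delta\le2/N$.

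Each bank has a flight $f$ with range $[w+1,w+2]$ and a flight $g$ with range $[w+2,2w+1]$. Set

$$X_{f,w+1}=X_{g,2w+1}=1-1/w,\qquad X_{f,w+2}=X_{g,w+2}=1/w .$$

This satisfies (2.1). The mean arrival times differ by $w-1$, so XTC holds. For XW, put $Z^k_t=1/w$ on the $w$ windows containing $w+2$. For XMM, put $Z^k_t=1/w$ for all $t$.

No window contains both $w+1$ and $2w+1$. In any schedule, therefore, every bank has a flight in interval $w+2$. This requires $N\le\lceil2\kappa N/w\rceil$, which fails for $w\ge4\kappa$. •

### A construction from hypergraphs

One construction gives all our lower bounds for XGF without offsets. Take an $r$-uniform hypergraph with $N\ge6$ vertices and edges $e_1,\dots,e_L$. Take integers $1\le q\le r$ and $M\ge3$. Put

$$S=r\sum_{j=1}^LM^j,\qquad P=4S,\qquad w=2L+3,\qquad T=3w .$$

The middle $w$ intervals form the *block*. In order of time, they are named

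$$u,\ g_1,\dots,g_L,\ c,\ h_L,\dots,h_1,\ v .$$

Their capacities are

$$b_u=b_v=S,\qquad b_{g_j}=b_{h_j}=qM^j,\qquad b_c=\lceil N/3\rceil P .$$

All other intervals are *open*, meaning that their capacity equals the total number of flights.

Each vertex $k$ becomes a bank of width $w$. It contains:

- $P$ *bulk* flights with range $[u-1,\,v+1]$;
- for each edge $e_j\ni k$, $M^j$ *left* flights of class $j$, with range $[g_j-w-1,\,g_j]$;
- for each edge $e_j\ni k$, $M^j$ *right* flights of class $j$, with range $[h_j,\,h_j+w+1]$.

All flights have the same tardiness limit, $w+1$. A bank has at most $2P$ flights, and every window contains $c$ or an open interval. Hence all windows are usable and $\delta\le6/N$.

Each bank can follow any of three plans.

| Plan | Window | Bulk | Left, class $j$ | Right, class $j$ |
|---|---|---|---|---|
| early | $[u-1,v-1]$ | $u-1$ | $u$ | $h_j$ |
| middle | $[u,v]$ | $c$ | $u$ | $v$ |
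| late | $[u+1,v+1]$ | $v+1$ | $g_j$ | $v$ |

**Lemma 5:** A choice of plans is a 1-schedule if at most $\lceil N/3\rceil$ banks follow the middle plan and every edge has at most $q$ banks on the early plan and at most $q$ on the late plan. A mixture of plans is feasible for the XGF relaxation if these bounds hold in expectation.

**Proof:** The three bounds are the capacity constraints at $c$, $h_j$ and $g_j$. Intervals $u$ and $v$ can hold all left and all right flights, respectively. Each plan satisfies (2.2), and so does any mixture. •

In an arbitrary schedule, call a bank *early* if one of its flights lands before $u$. Call it *late* if one lands after $v$. A set of vertices is *independent* if it contains no edge.

**Lemma 6:** Consider a $\kappa$-schedule with $\kappa<(r/q)(1-2/M)$.

(i) The early banks form an independent set, and so do the late banks.

(ii) If every independent set has at most $\eta N$ vertices, then $\kappa\ge3-6\eta-21/N$.

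**Proof:** (i) An early bank lands entirely before $v$. If all banks of $e_j$ are early, then $rM^j$ right flights land in $h_j,\dots,h_1$. Hence

$$rM^j\le\sum_{i=1}^j(\kappa qM^i+1)\le\Big(\kappa q+\frac1M\Big)\frac{M^{j+1}}{M-1}.$$

This gives $\kappa q\ge r(1-1/M)-1/M\ge r(1-2/M)$, a contradiction.

A late bank lands entirely after $u$. Its left flights of class $j$ therefore land in $g_1,\dots,g_j$, and the same calculation applies.

(ii) We may assume $\kappa\le3$. By (i), at least $(1-2\eta)N$ banks land entirely within the block. The block has capacity at most $(N/3+1)P+4S=(N/3+2)P$. Rounding up its $2L+3$ positive capacities adds at most $P$. Counting bulk flights gives

$$(1-2\eta)N\le\kappa(N/3+2)+1\le\kappa N/3+7. \qquad •$$

**Theorem 3:** Fix $0<\varepsilon<1$ and $\delta_0>0$. Each of the following occurs in an instance with a common bank width, all windows usable, and $\delta\le\delta_0$.

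(i) Under a common tardiness limit, the XGF relaxation is feasible but there is no $(3-\varepsilon)$-schedule. For any prescribed $q$, the instance and fractional solution can be chosen so that the restriction to any $q$ banks is a convex combination of 1-schedules for those banks alone.

(ii) For any prescribed $\sigma\ge1$ and $\beta\ge1$, with costs $C_f(t-a_f)^\sigma$ and no tardiness limit, every $(3-\varepsilon)$-schedule costs more than $\beta$ times the XGF value.

(iii) For any prescribed integer $r\ge2$, with suitable nondecreasing costs, every $(r-\varepsilon)$-schedule costs at least $\frac r{r-1}-\varepsilon$ times the XGF value.

**Proof:** (i) Use the complete $3q$-uniform hypergraph, so that $r/q=3$ and we may take $\eta=3q/N$. Give each plan weight $1/3$. This is feasible by Lemma 5.

For large $M$ and $N$, Lemma 6 excludes a $(3-\varepsilon)$-schedule. Any $q$ banks, taken alone, can follow arbitrary plans without exceeding a capacity. This proves the last assertion.

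(ii) Start from the instance in (i), and let $F$ be its number of flights. For a large integer $H$, insert intervals of zero capacity so that $g_j=u+H^j$ and $c=u+H^{L+1}$. Let the common width be the new length of the block.

Remove the tardiness limits. Give the left flights of class $j$ scheduled time $a_f=u$ and weight $C_f=H^{-j\sigma}$. Give all other flights weight $T^{-\sigma}$, where $T$ is the new horizon.

Each plan costs at most one per flight, so the XGF value is at most $F$. The proof of Lemma 6 still applies to any schedule in which, for every $j$, the left flights of class $j$ land by $g_j$. A $(3-\varepsilon)$-schedule must therefore land some such flight after $g_j$, and hence no earlier than $u+H^{j+1}$. That flight costs at least $H^\sigma$, which exceeds $\beta F$ for large $H$.

(iii) Use the complete $r$-uniform hypergraph with $q=1$, and make $c$ open. A bulk flight costs zero at $u-1$ and one at any later time. Other flights cost nothing.

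Give weight $1/r$ to the early plan and the rest to the middle plan. This is feasible for the relaxation and costs $NP(r-1)/r$.

Lemma 6(i) does not use the capacity of $c$. For large $M$, it shows that an $(r-\varepsilon)$-schedule has at most $r-1$ early banks. Such a schedule costs at least $(N-r+1)P$. Now let $N$ grow. •

Corollary 1(iii) and Theorem 3 show that the capacity factor of XGF tends to exactly 3 as $\delta\to0$. Theorem 3(iii) shows that the order $1/\varepsilon$ in Corollary 1(ii) is necessary.

To pass from XGF to all polynomial-time methods, we use the three-color case of a published result.

**Theorem (Guruswami and Lee [4]):** For every integer $Q\ge2$ and every $\eta>0$, it is NP-hard to distinguish the following two cases for a $3Q$-uniform hypergraph on $N$ vertices.

(a) The vertices can be colored with three colors so that every edge has at least $Q-1$ vertices of each color.

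(b) No independent set has $\eta N$ or more vertices.

**Theorem 4:** Fix $0<\varepsilon<1$ and $\delta_0>0$. For GHB in high-multiplicity form, it is NP-hard to distinguish instances that have a 1-schedule from instances that have no $(3-\varepsilon)$-schedule. This holds with a common width, a common tardiness limit, all windows usable, and $\delta\le\delta_0$.

**Proof:** Apply the construction with $r=3Q$ and $q=Q+2$. Choose the constants $Q$ and $M$ so that $(r/q)(1-2/M)>3-\varepsilon$, and take $\eta=\varepsilon/12$.

Disjoint copies of the hypergraph preserve both cases. We may therefore assume $N>\max\{42/\varepsilon,\,6/\delta_0\}$. The horizon and the number of flight classes are polynomial, and all numbers have polynomially many bits.

In case (a), each color appears at most $Q+2$ times in each edge. Give the middle plan to the smallest color class, and the other two plans to the other two classes. By Lemma 5 this is a 1-schedule.

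In case (b), Lemma 6 excludes a $(3-\varepsilon)$-schedule. •

A polynomial-time solvable relaxation whose feasibility guaranteed a $(3-\varepsilon)$-schedule would distinguish these two cases. Unless P = NP, XGF is therefore optimal among all such relaxations in the small-bank limit, for high-multiplicity inputs.

## 5. A Variation on the Model

The multiplicities $M^j$ serve to isolate the edge constraints from one another. They become unnecessary if a bank's window may apply to a time other than touchdown, such as the time at which passengers are ready to connect.

Give each flight an integer *offset* $o_f$. If $f$ lands at $t_f$, require the values $t_f-o_f$ for $f\in\Phi_k$ to lie among $w_k$ consecutive integers. The ghost flight constraints (2.2) are written in these shifted times, and no markers are deleted.

**Assumption 1.** For each bank $k$, every span of $w_k$ intervals has capacity at least $n_k/\delta$.

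In this section, $\delta$ denotes the parameter of Assumption 1.

**Theorem 5:** With offsets and under Assumption 1, the conclusion of Theorem 1 holds. For all fixed $0<\varepsilon<1$ and $\delta>0$, it is strongly NP-hard to distinguish such instances that have a 1-schedule from those that have no $(3-\varepsilon)$-schedule, even if every bank has width three.

**Proof:** For the algorithm, apply the quantile argument and Lemma 2 to flight $f$ with the translated window $W+o_f$. If $\rho_f(W)>0$, this window lies inside $[a_f,d_f]$, so its capacity is at least $n_k/\delta$.

In Step 2, let the entry in row $J$ be the sum of $\rho_f(W)/|J|$ over the flights whose translated window has its segment inside $J$. Each flight contributes at most $C\delta/n_k$ to the column sum, which is again at most $C\delta$. The bound by $\mu(J)$ holds flight by flight. Step 3 now has one demand per flight, and Step 4 is unchanged.

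For hardness, take the hypergraphs and constants of Theorem 4, with $N>\max\{42/\varepsilon,\,6/\delta\}$, and put $P=2rLM$. Form the horizon from the following pieces, separated by open intervals.

- One piece has five intervals, with capacities open, $0$, $\lceil N/3\rceil P$, $0$, open. Every bank has $P$ bulk flights with this range. Their shifted times are $0,\dots,4$.
- Each edge has a piece of two intervals, with capacities $qM$ and $rM$. Every vertex of the edge has $M$ right flights with this range. Their shifted times are $2$ and $3$.
- Each edge has another piece of two intervals, with capacities $rM$ and $qM$. Every vertex of the edge has $M$ left flights with this range. Their shifted times are $1$ and $2$.

All numbers are polynomially bounded. Any three consecutive intervals have capacity at least $NP/3$, and banks have at most $2P$ flights. Thus Assumption 1 holds.

The early, middle and late plans place the (bulk, left, right) flights at shifted times $(0,1,2)$, $(2,1,3)$ and $(4,2,3)$, respectively. In case (a), they give a 1-schedule as before.

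Consider a $\kappa$-schedule in case (b). A bank with a bulk flight at shifted time $0$ has all its right flights at shifted time $2$. A bank with a bulk flight at shifted time $4$ has all its left flights at shifted time $2$.

If either kind of bank fills an edge, then $rM\le\kappa qM+1$. Otherwise, at least $(1-2\eta)N$ banks put all their bulk flights in the central interval, so $(1-2\eta)NP\le\kappa(N/3+1)P+1$. With our constants, either inequality forces $\kappa>3-\varepsilon$. •

## 6. Closing Remarks

The preference of Hoffman and Ball for the ghost flight model has a worst-case justification. With disjoint banks and nonnegative, nondecreasing costs, its fractional solutions are within constant factors of real schedules, however large the banks are. XTC, XW and XMM have no such property. For banks that are small relative to their windows, the capacity constant is exactly three, and inequalities derived from a bounded number of banks cannot lower it.

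Three questions are not settled here.

1. Without a small-bank assumption, we know only that the capacity factor of XGF lies between 3 and 24.
2. Our hardness results need either binary multiplicities or offsets. For individually listed flights without offsets, Theorem 3 still applies, but a different polynomial-time method might do better than 3.
3. We have not determined the best cost factor attainable with capacity factor near 3.

## Appendix A

**Proof of Lemma 3:** Keep the original right-hand side $Ay$ fixed. Consider the nonnegative vectors $v$ that sum to one on each group and satisfy $(Av)_i\le(Ay)_i$ for all *active* rows $i$. Initially all rows are active.

Find a vertex $v$ of this polytope, and permanently delete the options with $v_o=0$. If $v$ is integral, stop.

Otherwise, let $O$ be the set of fractional options. Suppose they belong to $g$ groups and that $s$ rows are active. Each of these groups has at least two fractional options, and $v$ is a vertex, so $1\le|O|-g\le s$. Therefore

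$$\sum_{i\text{ active}}\ \sum_{o\in O}A_{io}(1-v_o)\le\Lambda\sum_{o\in O}(1-v_o)=\Lambda(|O|-g)\le\Lambda s .$$

Some active row thus has $\sum_{o\in O}A_{io}(1-v_o)\le\Lambda$. Even if every surviving option were selected, that row would exceed its right-hand side by at most $\Lambda$. Make it inactive and repeat.

The polytope remains nonempty, and each repetition removes a row. The process therefore ends with the required selection. •

**Proof of Lemma 4:** *The pair $(4,3)$.* Take the segments $[ih,(i+2)h]$, where $i$ is an integer and $h$ is a power of two with $1\le h\le2B$. Choosing $\ell\le h<2\ell$ proves (i).

For (ii), let $h_0$ be the power of two, possibly fractional, with $\ell/2\le h_0<\ell$. No segment of smaller mesh contains $G$. At most one segment of mesh $h_0$ does, because two of them overlap in length at most $h_0$. At most two segments of each larger mesh contain $G$. The sum is therefore at most

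$$\frac1{2h_0}+\sum_{j\ge1}\frac{2}{2^{j+1}h_0}=\frac3{2h_0}\le\frac3\ell .$$

*The pair $(1+2/m,\,12m^2)$.* Take the segments $[ih,(i+s)h]$, where $i$ and $s$ are integers, $m\le s\le2m+1$, and $h$ is a power of two with $1/(2m)\le h\le B$.

Choose $h$ with $mh\le\ell<2mh$, and round the ends of $G$ outward to multiples of $h$. The result belongs to the family and has length less than $\ell+2h\le(1+2/m)\ell$. This proves (i).

For fixed $s$ and $h$, at most $s$ members contain $G$, and none does unless $h\ge\ell/s$. Together they contribute at most $1/h$. Summing over $h$ gives at most $2s/\ell$. Summing over $s$ gives at most $(m+2)(3m+1)/\ell\le12m^2/\ell$.

Both families have $O(\log(2mB))$ mesh sizes, so the members containing $G$ can be listed as claimed. •
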